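# A Square-Root Law for Procuring Assortments with Linear Prices

Claude

*Autonomous unpublished manuscript*

A procurement agency selects a menu of differentiated products and unit prices. Consumers choose from the menu, and suppliers are paid only for the units they sell. We ask how much consumer surplus is lost, relative to the optimal centralized mechanism, if no supplier may ever sell below cost. We allow any number of asymmetric suppliers with independent, finitely supported costs and increasing virtual costs, and any population of unit-demand consumers with bounded valuations, with or without an outside option. We introduce a descending clock auction in which truthful bidding is obviously dominant. With its one parameter suitably set, it loses at most $7\sqrt{TS}$. Here $T$ measures the mismatch between consumers and products in the centralized optimum, and is at most the transportation cost in any Hotelling-type market. The quantity $S$ is that optimum's spending above the suppliers' lowest possible costs. For every $0<T\le S$, there is a market in which every ex-post individually rational linear-price mechanism loses at least $\frac13\sqrt{TS}$. For $T>S$, we prove a bound of the same order for clock auctions. First-price auctions admit no such guarantee: all of them can lose almost $S/2$ when $T$ is arbitrarily small.

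## 1 Introduction

In a *framework agreement* (FA), a central agency uses an auction to choose a catalog of products and prices, and schools, hospitals and other public bodies then order from it. The agency must decide how selective to be. A broad catalog serves diverse needs, but suppliers who are sure to be listed have little reason to lower their prices. The choice matters in practice: a more competitive auction stage lowered transaction prices by 8% in Chile's food FA (Olivares et al. 2025).

Saban and Weintraub (2021) formulated this problem as one of mechanism design. They solved its *centralized* version, in which the agency assigns demand and makes arbitrary transfers. For Hotelling and affine models with inelastic demand, they also gave conditions under which unit prices and consumer choice reproduce the centralized optimum. However, these prices solve a system of equations that depends on the entire demand model, and they can require a supplier to sell below cost. The losses from requiring prices to cover costs, and from elastic demand, were studied numerically. Simple auctions were analyzed for two suppliers with two cost levels.

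This leaves a basic question open. Is there an auction that an agency could actually run and that performs well in general markets? We construct such an auction and show that its worst-case loss has the best possible order, in the sense made precise below.

The *entry-margin auction* keeps a provisional catalog and lowers the prices of suppliers who are not in it. To enter, a product must beat each listed product by a margin, as judged by the consumer who most favors the entrant. A listed product returns to the queue when an entrant beats it for all consumers. Comparisons use scores based on virtual costs. Prices never fall below costs, and truthful bidding is optimal however consumers choose.

Our main result (Theorem 4.1) assumes independent costs with finite supports and increasing virtual costs, and unit-demand consumers with bounded valuations. It bounds the loss by two statistics of the centralized optimum: the *mismatch* $T$, and the *excess spending* $S$ above the lowest possible costs. With margin parameter $\epsilon$,

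$$\text{loss}\ \le\ 2\epsilon S+\frac{6}{\epsilon}\,T .$$

The inequality holds for each consumer separately. The auction uses bounds on valuation differences, but not the distribution of valuations. Choosing $\epsilon$ from the single ratio $T/S$ gives a loss of at most $7\sqrt{TS}$. For uniform costs this is at most $10\sqrt{TR}$, where $R$ is the suppliers' information rent in the optimum.

We then show that the square root is unavoidable (Theorem 4.2). When $T\le S$, the lower bound applies to every linear-price mechanism whose prices cover costs, including randomized Bayesian mechanisms that know the demand. When $T>S$, it applies to clock auctions.

Finally, we consider first-price auctions, the usual format for FAs. In some two-supplier markets, every first-price auction raises consumers' total cost by almost 50%, while the entry-margin auction is almost optimal (Theorem 5.1). In these markets, no refinement of the entry rules can repair the first-price format.

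**Related literature.** The closest work is Saban and Weintraub (2021), from which we take the problem, the benchmark, and the insight that entry should be restricted among close substitutes. Our demand model contains their Hotelling and vertical models; we do not treat their representative-consumer affine model. Choi et al. (2023) find optimal first-price assortment mechanisms in a class of symmetric models and study more general ones numerically. To our knowledge, no earlier work gives a worst-case guarantee for this problem with general unit-demand preferences and prices that cover costs.

Our work also relates to regulation under private costs. Dana and Spier (1994) and Yang and Zentefis (2023) consider several firms but allow lump-sum transfers. Amador and Bagwell (2022) rule out transfers but consider one firm.

The incentive properties of clock auctions are due to Milgrom and Segal (2020), who also consider scoring by virtual costs, and to Li (2017). Approximation guarantees for clock auctions are known in several settings where the auctioneer chooses the allocation (Balkanski et al. 2022, Feldman et al. 2022, Deng et al. 2024). In ours, the final prices also determine the allocation. Two ingredients of our design have precedents in algorithms. Replacing an incumbent only when it is beaten by a margin is familiar from online selection with cancellations (Babaioff et al. 2009). Maintaining a set that is both well separated and close to every demand point is familiar from facility location (Mettu and Plaxton 2003).

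## 2 Model

**Suppliers.** Each supplier $i\in N=\{1,\dots,n\}$ offers one product, is risk neutral, and has no capacity limit. His unit cost $\theta_i$ is private. Costs are independent, and $\theta_i$ has finite support $\Theta_i\subset[0,\infty)$, mass function $f_i$ and distribution function $F_i$. Let $\underline\theta_i=\min\Theta_i$. The *virtual cost* is $v_i(\underline\theta_i)=\underline\theta_i$ and, if $\theta^-$ precedes $\theta$ in $\Theta_i$,

$$v_i(\theta)=\theta+\frac{F_i(\theta^-)}{f_i(\theta)}(\theta-\theta^-).$$

**Assumption 2.1.** *Each $v_i$ is increasing.*

**Consumers.** There is a unit mass of consumers, each buying at most one unit. If there is an outside option, we call it product $0$ and set $N_0=N\cup\{0\}$. Its value, price and all other associated quantities are zero. Otherwise $N_0=N$, every consumer must buy, and we call the market *covered*.

A consumer is a vector of valuations $\boldsymbol w=(w_j)_{j\in N_0}$, drawn from a distribution with finite mean. A *menu* is a set $Q\subseteq N$ with unit prices $(p_i)_{i\in Q}$. Write $Q_0$ for $Q$ together with the outside option, if there is one; $Q_0$ must be nonempty. The consumer chooses $j\in Q_0$ to maximize $w_j-p_j$.

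**Assumption 2.2.** *The auctioneer knows finite numbers $\Delta_{ik}$, for $i\in N$ and $k\in N_0$, such that $w_i-w_k\le\Delta_{ik}$ for every consumer. They satisfy $\Delta_{ii}=0$ and $\Delta_{ik}\le\Delta_{ij}+\Delta_{jk}$ for all $j\in N$.*

Thus no consumer would pay a premium above $\Delta_{ik}$ for $i$ over $k$. Whenever valuations are bounded, $\Delta_{ik}=\sup_{\boldsymbol w}(w_i-w_k)$ has these properties.

**Definition 2.1.** *The mismatch between consumer $\boldsymbol w$ and product $i\in N$ is*

$$m_i(\boldsymbol w)=\tfrac12\max_{k\in N_0}\{\Delta_{ik}-(w_i-w_k)\}\ \ge 0 .$$

Mismatch is small when the consumer favors $i$ over each alternative nearly as strongly as anyone could.

**Example 2.1 (Spatial markets).** Products and consumers lie in an arbitrary metric space. Product $i$ has location $\ell_i$ and quality $\alpha_i$, and a consumer at $u$ has $w_i=\alpha_i-d(u,\ell_i)$. Take $\Delta_{ik}=\alpha_i-\alpha_k+d(\ell_i,\ell_k)$ and $\Delta_{i0}=\alpha_i$. The triangle inequality gives $m_i\le d(u,\ell_i)$, so mismatch is at most the transportation cost. Equality holds in a covered Hotelling market with two suppliers at the ends of the segment.

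We call a spatial market *horizontal* if it is covered and all $\alpha_i=0$. In such a market, a consumer's surplus is minus her *total cost*, which is price plus transportation cost.

**Auctioneer.** The auctioneer maximizes expected consumer surplus. A *linear-price mechanism* is a game among the suppliers, together with a Bayes–Nash equilibrium, whose outcome is a possibly random menu. Each supplier receives his unit price times his sales, and nothing else. The mechanism is *ex-post individually rational* (ex-post IR) if, almost surely, every supplier with positive sales has a price at least equal to his cost.

A *clock auction* offers each supplier a decreasing sequence of prices. A supplier who declines an offer leaves, and every supplier in the menu is listed at the last price he accepted. Offers and the final menu depend only on earlier answers and on the auction's own randomization. We evaluate clock auctions under *truthful bidding*, in which a supplier accepts exactly the prices that cover his cost.

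## 3 Centralized Procurement

A centralized mechanism assigns consumers to products and makes arbitrary transfers, subject only to Bayesian incentive compatibility and interim individual rationality. In any such mechanism, supplier $i$'s expected payment is at least the expectation of $v_i(\theta_i)$ times his quantity. Equality is attainable when his expected quantity is nonincreasing in his cost (Myerson 1981, Vohra 2011).

It is therefore optimal to assign consumer $\boldsymbol w$ to

$$j^*=j^*(\boldsymbol w,\boldsymbol\theta)\in\arg\max_{j\in N_0}\{w_j-v_j(\theta_j)\},$$

breaking ties by index; see Proposition 3.1 of Saban and Weintraub (2021). Define

$$OPT(\boldsymbol w)=\mathbb E_{\boldsymbol\theta}[w_{j^*}-v_{j^*}(\theta_{j^*})],$$

$$T(\boldsymbol w)=\mathbb E_{\boldsymbol\theta}[m_{j^*}(\boldsymbol w)],\qquad S(\boldsymbol w)=\mathbb E_{\boldsymbol\theta}[v_{j^*}(\theta_{j^*})-\underline\theta_{j^*}].$$

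Let $OPT$, $T$ and $S$ be their averages over consumers. Then $OPT$ is the optimal centralized surplus, and $OPT(\boldsymbol w)$ is what consumer $\boldsymbol w$ would obtain from an optimal auction run for her alone. The *excess spending* $S$ is the optimum's expected payment minus the cost of the same quantities at the unit costs $\underline\theta_i$. Costs that are known in advance do not contribute to it.

The *loss* of a mechanism is $OPT$ minus its expected consumer surplus.

## 4 Decentralized Procurement

In effect, the centralized optimum runs a different auction for every consumer. A menu must serve all consumers with one price per product. We now bound what this restriction costs.

### 4.1 The Entry-Margin Auction

Fix $\epsilon>0$. Each supplier has a current price $p_i\in\Theta_i$, which determines

$$c_i=v_i(p_i),\qquad h_i=c_i-\underline\theta_i,\qquad s_i=c_i+\epsilon h_i .$$

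A supplier who has accepted $p_i$ has virtual cost in $[c_i-h_i,\,c_i]$. Thus $h_i$ measures the remaining uncertainty about him. We call $s_i$ his *score*.

Initially $p_i=\max\Theta_i$, the list $Q$ is empty, and all suppliers are *waiting*. While some supplier is waiting, the auction takes the waiting supplier $k$ of lowest index and proceeds as follows.

1. **Test.** Supplier $k$ passes if both of the following hold:
$$s_k+\epsilon h_k<s_i+\Delta_{ki}\quad\text{for all } i\in Q_0, \tag{E1}$$
$$c_k\le c_i+\Delta_{ki}\quad\text{for all } i\in Q. \tag{E2}$$
2. **Entry.** If he passes, he joins $Q$. Every $i\in Q$ with $s_i>s_k+\Delta_{ik}$ is removed from $Q$ and waits again at his current price.
3. **Price cut.** If he fails, he is offered the next lower price in $\Theta_k$. If he accepts, he waits at that price. If he declines, or there is no lower price, he is *out* and $p_k$ is left unchanged.

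When no one is waiting, the menu is $Q$ at the current prices.

Condition (E1) is the entry margin. Condition (E2) rejects a supplier who, if his cost equaled his current price, would receive no demand in the centralized optimum.

**Proposition 4.1.** *The auction ends after at most $2\sum_i|\Theta_i|$ tests. However consumers choose, truthful bidding is obviously dominant and ex-post IR, and no joint deviation makes all members of a coalition strictly better off without side payments.*

All proofs are in the Appendix.

**Example 4.1.** In a horizontal market, two suppliers lie at distance one, with half of the consumers at each. Each cost is $1$ with small probability $\eta$ and $0$ otherwise. Let $\epsilon=1$. Supplier 1 enters at price $1$. Supplier 2 fails (E1) and is offered $0$. If he declines, the auction ends. If he accepts, he displaces supplier 1, who rejoins the list if he too accepts $0$. The expected total cost is $2\eta-\eta^2/2$, against the centralized optimum of $2\eta-\eta^2$. Any single-winner auction costs at least $1/2$.

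### 4.2 Performance Guarantee

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, for every $\epsilon>0$, the entry-margin auction gives each consumer $\boldsymbol w$ an expected surplus of at least*

$$OPT(\boldsymbol w)-2\epsilon\,S(\boldsymbol w)-\frac6\epsilon\,T(\boldsymbol w).$$

*Consequently, for a suitable $\epsilon$ its loss is at most $4\sqrt{3TS}\le7\sqrt{TS}$. If $T,S>0$, one may take $\epsilon=\sqrt{3T/S}$.*

A clock auction can go wrong in two ways. It may push out a supplier whom some consumers needed, or it may stop before finding a much lower price. The margin controls both errors.

First, a supplier who leaves after failing (E1) had a listed alternative that was worse by at most the margin. That alternative is only ever replaced by one that is better, in scores, for every consumer. Losses therefore do not accumulate along a chain of replacements, which is why the bound does not depend on $n$.

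Second, two products can both remain listed only if the uncertainty about their costs is small relative to their differentiation. A consumer who would have gained much from further competition between them must then be poorly matched to at least one of them.

Let $R=\mathbb E[v_{j^*}(\theta_{j^*})-\theta_{j^*}]$ be the suppliers' expected profit in the centralized optimum.

**Corollary 4.1.** *Maintain the assumptions of Theorem 4.1.*

1. *Suppose each $\Theta_i$ is equally spaced and $f_i(\theta')\le\kappa f_i(\theta)$ whenever $\theta<\theta'$. Then, for a suitable $\epsilon$, the loss is at most $7\sqrt{(1+\kappa)TR}$. For uniform costs, with possibly different supports, it is at most $10\sqrt{TR}$.*
2. *In any horizontal market, the auction with $\epsilon=\sqrt3$ gives every consumer an expected total cost at most $1+2\sqrt3<4.5$ times that of her own optimal auction.*

Relative to $T+S$, the bound $7\sqrt{TS}$ vanishes when either term dominates. It is weakest when variety and price matter comparably. This agrees with the finding of Saban and Weintraub (2021) that intermediate differentiation is the difficult case.

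### 4.3 Limits of Linear Pricing

One might hope that Bayesian incentives, lotteries, or full knowledge of demand would improve the order of the loss. When $T\le S$, they do not.

**Theorem 4.2.** *For any $T,S>0$, there is a covered Hotelling market with these values of $T$ and $S$, with two suppliers and with all consumers at the two endpoints, in which the following holds.*

1. *If $T\le S$, every ex-post IR linear-price mechanism loses at least $\frac13\sqrt{TS}$.*
2. *If $T>S$, every clock auction loses at least $\frac12\sqrt{TS}$.*

Hence, for given $T\le S$, the worst-case loss of the best ex-post IR linear-price mechanism is $\Theta(\sqrt{TS})$, and a deterministic clock auction attains this order.

In the market of part 1, the optimum withholds distant consumers from a high-cost supplier in order to reduce information rents. At prices equal to costs, those consumers want to buy from him. Deterring them requires either overcharging his local consumers or removing him from the menu.

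### 4.4 Unknown Cost Distributions

In horizontal markets, a variant of the auction needs no cost distributions. Let $\Theta_i$ be any finite grid of nonnegative prices that contains $\theta_i$. Use prices as scores, $s_i=p_i$, and replace (E1) and (E2) by

$$(1+2\epsilon)\,p_k<p_i+d(\ell_i,\ell_k)\quad\text{for all }i\in Q. \tag{E}$$

We compare it with a Vickrey auction run for a single consumer at $u$. Her total cost in that auction is the second smallest of the numbers $d(u,\ell_j)+\theta_j$.

**Proposition 4.2.** *In a horizontal market with $n\ge2$, this variant has the properties in Proposition 4.1. For every cost profile, the total cost of a consumer at $u$ is at most the second smallest of the numbers*

$$(1+2/\epsilon)\,d(u,\ell_j)+(1+2\epsilon)\,\theta_j,\qquad j\in N.$$

*With $\epsilon=1$, every consumer's total cost is at most three times that of her own Vickrey auction.*

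The guarantee holds profile by profile, so it allows correlated costs.

## 5 First-Price Auctions

In a *first-price auction*, each supplier submits a sealed bid consisting of a unit price and possibly other messages. An arbitrary, possibly random rule selects the assortment, and the selected suppliers are listed at their own prices. This class includes the restricted-entry auctions of Saban and Weintraub (2021) and the soft reserves of Choi et al. (2023). We allow any Bayes–Nash equilibrium, pure or mixed, in which every type has nonnegative expected profit.

**Theorem 5.1.** *For every $D\ge2$, there is a horizontal Hotelling market with two suppliers, $S=1$, $T\le1/D$, and optimal total cost $1+T$, in which every first-price auction loses at least $\frac12-\frac6D$ in every such equilibrium. In the same market, the entry-margin auction with a suitable $\epsilon$ loses at most $7/\sqrt D$.*

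In this market, a niche supplier is occasionally indispensable because his rival's cost is very high. He must earn a rent on account of that event. A clock auction pays the rent when the event occurs. A sealed price cannot depend on the event. If the price is high, it drives away his own consumers in ordinary times, unless the rival's price is raised as well. If it is low, he can collect the rent only from consumers who are better matched to his rival.

## 6 Conclusions and Extensions

We have given an auction for assortments that uses only unit prices, never asks a supplier to sell below cost, and has a guarantee independent of the number of products and the dimension of the product space. Two extensions follow directly.

**Multi-product suppliers.** Suppose that product $l$ of supplier $i$ costs $\theta_i+a_{il}$, with $a_{il}$ known. Post the prices $p_i+a_{il}$ and set $w_i=\max_l(w_{il}-a_{il})$. Both the centralized problem and the auction then reduce to our model, so Theorem 4.1 applies, with mismatch measured at the supplier level.

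**Unbounded taste shocks.** Suppose that valuations are $\boldsymbol w+\boldsymbol\zeta$, with $\mathbb E[\boldsymbol\zeta\mid\boldsymbol w]=0$. By Jensen's inequality, the shocks do not lower the surplus of any menu. They raise $OPT$ by at most $\mathbb E\max_j\zeta_j$. The aggregate bound therefore holds with this term added, where $T$ and $S$ are computed without shocks. For logit shocks of scale $\sigma$, the term is $\sigma\ln|N_0|$.

Several questions remain. Our upper and lower constants do not match, so the results identify the order of the worst-case loss and not its size in a particular application. When $T$ is much larger than $S$, mechanisms other than clock auctions may achieve a better order. Finally, we do not treat suppliers with multidimensional private costs.

# Appendix

## A Proof of Proposition 4.1

For $j\in N$, define the *choke score*

$$\chi_j=\min_{i\in Q_0}\{s_i+\Delta_{ji}\},$$

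with $\chi_j=\infty$ if $Q_0$ is empty. Condition (E1) says that $s_k+\epsilon h_k<\chi_k$.

**Lemma A.1.** *No choke score ever increases during the auction.*

*Proof.* Scores of listed suppliers do not change, so only a removal could raise $\chi_j$. If entrant $k$ removes $i$, then

$$s_k+\Delta_{jk}\le s_k+\Delta_{ik}+\Delta_{ji}<s_i+\Delta_{ji}.$$

The removed term is thus replaced by a smaller one. □

*Proof of Proposition 4.1.* Immediately after $i$ is removed, $\chi_i<s_i$. By Lemma A.1, he fails his next test. Each supplier therefore passes at most once and fails at most once at each price, which bounds the number of tests. The final set $Q_0$ is nonempty: in a covered market the first supplier passes, and removals occur only when another supplier enters.

The remaining claims follow from the standard argument for clock auctions. From any point at which he has so far been truthful, a truthful supplier earns at least zero, because his final price covers his cost. At his first deviation, he either leaves or accepts a price below his cost. He then earns at most zero, because prices never rise. The worst outcome of truthful bidding is thus at least the best outcome of deviating, which is obvious dominance. For the same reason, the first member of a coalition to deviate cannot strictly gain. □

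## B Proof of Theorem 4.1 and Corollary 4.1

A *transcript* is the complete record of tests, offers and answers. Fix a transcript that arises under truthful bidding. Unless stated otherwise, $Q$, $p_i$, $c_i$, $h_i$, $s_i$ and $\chi_i$ denote final values.

### B.1 Preliminary Lemmas

**Lemma B.1.** *Conditional on the transcript, $\theta_j=p_j$ for every supplier $j$ who is out. For every $i\in Q$, we have $v_i(\theta_i)\le c_i$, and the conditional expectation of $v_i(\theta_i)$ is $p_i$.*

*Proof.* The auction is deterministic, so a cost profile generates the transcript exactly when it is consistent with every recorded answer. For $i\in Q$, this means $\theta_i\le p_i$. For a supplier $j$ who is out, it means that $\theta_j\le p_j$ and that $\theta_j$ exceeds every lower point of $\Theta_j$, so $\theta_j=p_j$.

The conditioning event is a product set. By independence, the conditional law of $\theta_i$ for $i\in Q$ is its prior conditioned on $\theta_i\le p_i$. Assumption 2.1 gives $v_i(\theta_i)\le c_i$. Finally,

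$$f_i(\theta)v_i(\theta)=\theta F_i(\theta)-\theta^-F_i(\theta^-),$$

where the last term is zero at $\theta=\underline\theta_i$. Summing over $\theta\le p_i$ gives $p_iF_i(p_i)$. □

**Lemma B.2.** *For all $i\in Q$ and $k\in Q_0$,*

$$s_i\le s_k+\Delta_{ik}. \tag{1}$$

*For all distinct $i,k\in Q$ and every consumer $\boldsymbol w$,*

$$h_i+h_k\le\frac6\epsilon\big(m_i(\boldsymbol w)+m_k(\boldsymbol w)\big). \tag{2}$$

*Proof.* Inequality (1) is trivial for $k=i$, and for $k=0$ it follows from (E1). Now take distinct $i,k\in Q$, labeled so that the last entry of $k$ is later than that of $i$. At that entry, both had their final prices, $i$ was listed, $k$ passed, and $i$ was not removed. Hence

$$s_k+\epsilon h_k<s_i+\Delta_{ki},\qquad c_k\le c_i+\Delta_{ki},\qquad s_i\le s_k+\Delta_{ik}.$$

The first and third inequalities give (1) in both directions.

Put $\Gamma=\Delta_{ik}+\Delta_{ki}$. Adding the first and third inequalities gives $\epsilon h_k<\Gamma$. Adding the second and third gives $\epsilon(h_i-h_k)\le\Gamma$. Therefore $\epsilon(h_i+h_k)\le3\Gamma$. By Definition 2.1,

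$$2m_i+2m_k\ge(\Delta_{ik}-w_i+w_k)+(\Delta_{ki}-w_k+w_i)=\Gamma,$$

which proves (2). □

The next lemma identifies an option that is good for a given consumer whatever the undiscovered costs may be. Fix $\boldsymbol w$ and let

$$G=\max_{i\in Q_0}\{w_i-s_i\}.$$

**Lemma B.3.** *There is $b\in Q_0$, depending only on $\boldsymbol w$ and the transcript, such that*

$$w_b-c_b\ge G, \tag{3}$$

$$w_b-c_b\ge w_k-\underline\theta_k-\frac6\epsilon m_k\qquad\text{for all }k\in Q\setminus\{b\}. \tag{4}$$

*Proof.* For $k\in Q$, let $\xi_k=h_k-\frac6\epsilon m_k$. The right side of (4) equals $w_k-c_k+\xi_k$. By (2), $\xi_i+\xi_k\le0$ for distinct $i,k\in Q$. Let $L=\max_{i\in Q_0}\{w_i-c_i\}$. Since $s_i\ge c_i$, we have $L\ge G$.

If $w_k-c_k+\xi_k\le L$ for all $k\in Q$, any $b$ attaining $L$ satisfies (3) and (4).

Otherwise, choose $b\in Q$ with $w_b-c_b+\xi_b>L$. For $k\in Q\setminus\{b\}$,

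$$w_k-c_k+\xi_k\le L-\xi_b<w_b-c_b,$$

which is (4). Moreover, $w_b-c_b\le L$ implies $\xi_b>0$, so $\epsilon h_b>6m_b\ge2m_b$. For every $i\in Q_0$, inequality (1) and Definition 2.1 then give

$$w_i-s_i\le w_i+\Delta_{bi}-s_b\le w_b+2m_b-c_b-\epsilon h_b\le w_b-c_b .$$

This is (3). □

### B.2 Proof of Theorem 4.1

Let $b$ be as in Lemma B.3.

**Step 1: A bound for each cost profile.** Let $\boldsymbol\theta$ be any profile that generates the transcript, and let $j=j^*(\boldsymbol w,\boldsymbol\theta)$. We claim that

$$w_b-v_b(\theta_b)\ \ge\ w_j-v_j(\theta_j)-2\epsilon\big(v_j(\theta_j)-\underline\theta_j\big)-\frac6\epsilon m_j. \tag{5}$$

This is immediate if $j=b$. Otherwise, we use the fact that the left side is at least $w_b-c_b$, by Lemma B.1.

*Case $j=0$.* The right side of (5) is zero, and (3) gives $w_b-c_b\ge G\ge0$.

*Case $j\in Q\setminus\{b\}$.* The claim follows from (4) and $v_j(\theta_j)\ge\underline\theta_j$.

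*Case $j$ is out.* By Lemma B.1, he failed his last test at the price $p_j=\theta_j$. Suppose that he violated (E2) against a supplier $i$ who was then listed at a price $p'$. Since $\theta_i\le p'$,

$$w_i-v_i(\theta_i)\ge w_j-\Delta_{ji}-v_i(p')>w_j-v_j(\theta_j),$$

which contradicts $j=j^*$. Hence he violated (E1). By Lemma A.1, the final choke score satisfies

$$\chi_j\le s_j+\epsilon h_j=v_j(\theta_j)+2\epsilon\big(v_j(\theta_j)-\underline\theta_j\big).$$

Since $w_i\ge w_j-\Delta_{ji}$ for all $i\in Q_0$, we have $G\ge w_j-\chi_j$. Together with (3), this gives (5).

**Step 2: From virtual costs to prices.** The option $b$ is determined by $\boldsymbol w$ and the transcript. By Lemma B.1, the conditional expectation of the left side of (5) is $w_b-p_b$; this is also true if $b=0$. The consumer can choose $b$, so her surplus is at least $w_b-p_b$. Averaging (5) over profiles and transcripts proves the first assertion.

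**Step 3: The choice of $\epsilon$.** Averaging over consumers bounds the loss by $2\epsilon S+6T/\epsilon$. If $T,S>0$, this equals $4\sqrt{3TS}$ at $\epsilon=\sqrt{3T/S}$. If $TS=0$, its infimum over $\epsilon$ is zero. There are finitely many maps from cost profiles to menus with prices in the supports, so the loss takes finitely many values as $\epsilon$ varies. Some $\epsilon$ therefore has loss at most zero. □

### B.3 Proof of Corollary 4.1

For part 1, let $\theta$ be the $r$th point of $\Theta_i$, with $r\ge2$. Then $F_i(\theta^-)\ge(r-1)f_i(\theta)/\kappa$. Equal spacing gives $\theta-\underline\theta_i\le\kappa(v_i(\theta)-\theta)$, which also holds for $r=1$. Hence $S\le(1+\kappa)R$. Uniform costs have $\kappa=1$, and $7\sqrt2<10$.

For part 2, the consumer's optimal total cost is $\mathbb E[d(u,\ell_{j^*})+v_{j^*}(\theta_{j^*})]$, which is at least $T(\boldsymbol w)+S(\boldsymbol w)$. At $\epsilon=\sqrt3$, both coefficients in Theorem 4.1 equal $2\sqrt3$. □

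## C Proof of Theorem 4.2

Both markets are horizontal, with supplier 1 at location $0$ and supplier 2 at location $1$. Mismatch equals transportation cost. Multiplying all costs and distances by a constant multiplies $T$, $S$ and all losses by that constant. It therefore suffices to realize every ratio $T/S$.

**Part 1.** Fix $z\ge\sqrt3-1$, and let $r=z/(z+2)$ and $q=1-r$. Then $r>1/4$. Half of the consumers are at each endpoint. Supplier 1 has cost $0$ with probability $q$ and cost $z$ with probability $r$, so $v_1(z)=z+2$. Supplier 2 has the known cost $z+2$.

In the optimum, consumers at $0$ always buy from supplier 1, and consumers at $1$ do so only when his cost is low. The optimal total cost is $z+q/2$, with $T=q/2$ and $S=z/2$. Thus $TS=r/2$, and $T/S=2/(z(z+2))$ takes every value in $(0,1]$.

Consider any ex-post IR linear-price mechanism. Conditional on supplier 1 having high cost, let $t$ be his expected revenue, and let $W$ be the expected sum of transportation costs and payments to supplier 2.

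The low type has zero cost and can imitate the high type, so his expected revenue is at least $t$. Each consumer at $1$ either travels one unit or pays supplier 2 more than one. The expected total cost in the low state is therefore at least $t+1/2$. Overall, the expected total cost is at least

$$q\left(t+\tfrac12\right)+r(t+W)=\frac q2+t+rW .$$

We claim that $t+rW\ge z+r/2$. Fix a realized menu in the high state. A consumer who travels a distance $y$ contributes $p_1+ry$ to this quantity if she buys from supplier 1, and $rp_2+ry$ if she buys from supplier 2. Ex-post IR gives $p_1\ge z$ and $rp_2\ge z$ whenever the respective supplier has positive sales. So almost every consumer contributes at least $z+ry$.

If almost all consumers at one of the endpoints travel, the claim follows. Otherwise, a positive mass buys locally at each endpoint. The choice of the consumers at $1$ then implies $p_1+1\ge p_2\ge z+2$. Every consumer at $0$ consequently contributes at least $z+r$, whichever product she buys, and the claim follows again.

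The loss is therefore at least $r/2=\sqrt{r/2}\,\sqrt{TS}\ge\frac13\sqrt{TS}$.

**Part 2.** Fix $a\in(0,0.3]$. Place mass $a$ at location $0$ and mass $1-a$ at location $1$. Supplier 1 has cost $0$ or $4a$ with equal probability, so $v_1(4a)=8a$. Supplier 2 has the known cost $1+6a$.

The optimal assignment has the same form as in Part 1. Its expected total cost is $4a$ for a consumer at $0$ and $1+3a$ for a consumer at $1$. Here $T=(1-a)/2$ and $S=4a^2$, so $S/T$ takes every value in $(0,1)$.

Fix the randomization of a clock auction. There are two cases.

- *The high type of supplier 1 never declines.* Both types then give the same answers and produce the same menu. Any listed prices satisfy $p_1\ge4a$ and $p_2\ge1+6a$. Consumers at $0$ incur at least $4a$, and those at $1$ incur at least $1+4a$. The loss is at least $a(1-a)$.
- *The high type declines an offer.* All consumers then buy from supplier 2 in the high state. In expectation, consumers at $0$ incur at least $(2+6a)/2=1+3a$, and those at $1$ incur at least $(1+1+6a)/2=1+3a$. The loss is again at least $a(1-a)$.

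Finally, $a(1-a)=\sqrt{(1-a)/2}\,\sqrt{TS}\ge\frac12\sqrt{TS}$. □

## D Proof of Proposition 4.2

Appendix A uses only the removal rule, the nonnegativity of the entry margin, and the clock format. It therefore applies to the variant.

Write $d_j=d(u,\ell_j)$ and $\phi_j=(1+2/\epsilon)d_j+(1+2\epsilon)\theta_j$. Let $C=\min_{i\in Q}\{d_i+p_i\}$ be the consumer's total cost. It suffices to show that $C\le\max\{\phi_i,\phi_k\}$ for any two distinct suppliers $i$ and $k$.

Suppose that one of them, say $k$, is out. He failed (E) at the price $\theta_k$, so Lemma A.1 gives $\chi_k\le(1+2\epsilon)\theta_k$. By the triangle inequality, $C\le d_k+\chi_k\le\phi_k$.

Suppose instead that both are listed and that $k$ entered later. Then

$$(1+2\epsilon)p_k<p_i+d(\ell_i,\ell_k)\le p_k+2d(\ell_i,\ell_k).$$

Hence $p_k\le(d_i+d_k)/\epsilon$, and

$$C\le d_k+p_k\le(1+2/\epsilon)\max\{d_i,d_k\}\le\max\{\phi_i,\phi_k\}. \qquad\square$$

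## E Proof of Theorem 5.1

Let $\eta=D^{-2}$ and $a=1/(2D)$, so that $2\eta\le1/D$. Supplier 1 and a mass $a$ of consumers are at location $0$. Supplier 2 and the remaining consumers are at location $D$. Each supplier has cost zero with probability $1-\eta$. Otherwise, supplier 1 has cost $\eta^{-1}$ and supplier 2 has cost $\eta^{-3}$. The corresponding virtual costs are $\eta^{-2}$ and $\eta^{-4}$.

In the optimum, consumers buy locally if both costs are low. They all buy from supplier 2 if only supplier 1's cost is high, and they all buy from supplier 1 if supplier 2's cost is high. The expected payment is $S=\eta^2\eta^{-2}=1$, and

$$T=\eta(1-\eta)aD+\eta(1-a)D\le1/D .$$

The claim about the entry-margin auction now follows from Theorem 4.1.

Fix a first-price auction and an equilibrium, and let $C$ be its expected total cost. We may assume $C\le2$, since otherwise the loss exceeds $1/2$. Almost every bid of a type earns that type's nonnegative equilibrium profit. Hence, almost surely, a supplier with positive sales has bid at least his cost.

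**Step 1: Supplier 1 must receive a rent.** Let $y$ be supplier 2's expected sales when both costs are high. Then $2\ge C\ge\eta^2\,y\,\eta^{-3}$, so $y\le2\eta$. The high type of supplier 1 thus has expected revenue at least

$$\eta^{-1}\cdot\eta(1-y)\ge1-2\eta .$$

The low type has zero cost and can imitate him. So almost every bid of the low type also yields expected revenue at least $1-2\eta$. In particular, the expected payment to supplier 1 is at least $1-2\eta$.

**Step 2: Paying the rent is wasteful.** Let $W$ be the sum of transportation costs and payments to supplier 2; it is almost surely nonnegative. Condition on both costs being low and on supplier 1's bid, with price $p_1$.

*Case $p_1\le D+1$.* By Step 1, the bid has expected sales at least $(1-2\eta)/(D+1)$. The event that supplier 2's cost is high accounts for at most $\eta$ of these sales. All sales beyond $a$ go to consumers who travel the distance $D$. The conditional expectation of $W$ is therefore at least

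$$D\left(\frac{1-2\eta}{D+1}-\eta-a\right)\ \ge\ \frac12-\frac1{D+1}-2\eta-\frac1D\ \ge\ \frac12-\frac3D .$$

*Case $p_1>D+1$.* If all consumers at $0$ buy from supplier 2, then $W\ge aD=1/2$. Otherwise, supplier 2 is either unlisted or has a price of at least $p_1-D>1$. Each consumer at $D$ then contributes at least $1$ to $W$, so $W\ge1-a\ge1/2$.

**Step 3: The total.** Both costs are low with probability at least $1-2\eta$. Steps 1 and 2 give

$$C\ \ge\ 1-2\eta+(1-2\eta)\max\left\{0,\ \frac12-\frac3D\right\}\ \ge\ \frac32-3\eta-\frac3D\ \ge\ \frac32-\frac5D .$$

The optimal total cost is at most $1+1/D$, so the loss is at least $\frac12-\frac6D$. □
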